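# Sharp bounds for estimating the number of edges of a sparse Gaussian directed acyclic graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the number of edges of the sparsest directed acyclic graph (DAG) representing a Gaussian distribution can be estimated when the order of the $p$ variables is unknown. Van de Geer and Bühlmann (2013) estimate it within a constant factor, under a beta-min condition on the DAGs of all $p!$ orders. We impose that condition, at a small level $b$ above the noise level, on the true DAG only. The best possible factor is then of exact order $b^{-2}/\log^2(1/b)$. Here the variances are bounded above and the eigenvalues below by constants whose ratio is at least 50, the DAG has at least $p$ edges, and $p\ge 9b^{-2}\log^2(1/b)$. The lower bound holds for every estimator and every sample size, for faithful models in which all edge weights exceed $b$ in absolute value. The upper bound is attained by $\ell_0$-penalized maximum likelihood under the variance and eigenvalue constraints. If the largest eigenvalue is bounded too, the best factor is $b^{-2}\exp(-c\sqrt{\log(1/b)})$, with $c$ between two positive constants.

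## 1. Introduction

A Gaussian distribution on $p$ variables is represented by one directed acyclic graph (DAG) for each order of the variables. Score-based causal discovery looks for a representation with the fewest edges, called a minimal-edge I-MAP. Van de Geer and Bühlmann (2013) showed that the number $\hat s$ of edges selected by $\ell_0$-penalized maximum likelihood is within a constant factor of this minimal number $s_0$, even when $p$ is much larger than the sample size $n$. Their main assumption is that, in each of the $p!$ orders, a fixed proportion of the nonzero edge weights lies above the noise level. We call this the *permutation beta-min condition*.

This condition concerns many DAGs that nobody wants to estimate. In regression one assumes only that the true coefficients are large. We ask what remains of $\hat s\asymp s_0$ when the same is assumed here, that is, when only the weights of the true DAG are required to exceed a level $b$.

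We determine the answer up to constants. Under variance and eigenvalue conditions of the kind used by van de Geer and Bühlmann, and in the range of parameters given in Theorem 3.1, the smallest factor within which $s_0$ can be estimated is of order
$$
\psi(b):=\frac{1}{b^2\log^2(1/b)} .
$$
Suppose that $p\ge n\log n$, that $N:=n/\log p$ is large, and that $b$ is a sufficiently large constant multiple of the noise level $N^{-1/2}$. The factor is then of order $N/\log^2N$, whereas with a known order it is a constant. For comparison, $N$ is also the order of the largest number of parents that van de Geer and Bühlmann allow at a node.

### 1.1. Relation to other work

Conditions on all permutations have remained in use. Aragam, Amini and Zhou (2015) obtain support recovery in terms of the smallest nonzero coefficient over all orders. Zhou and Chang (2023) use such a condition for Bayesian structure learning, and give an example in which their sampler mixes slowly without it. Raskutti and Uhler (2018) characterize when the sparsest order identifies the true Markov equivalence class. When the order is known or the error variances are equal, a beta-min condition on the true DAG suffices; see Gao, Tai and Aragam (2022) and Daskalakis, Kandiros and Yao (2025). The lower bounds in these last two papers concern the sample size for exact recovery. We know of no earlier determination of the attainable approximation factor for $s_0$.

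The closest negative result is that of Robins et al. (2003). They showed that faithfulness does not give uniform consistency, by perturbing an unfaithful distribution into two different faithful models. Uhler et al. (2013) measure how much of the parameter space is nearly unfaithful. The last step of our lower bound is the perturbation argument of Robins et al. What is new is the exact order of the largest possible discrepancy between two such models when both have strong edges.

Several tools are classical. We approximate inverse matrices by polynomials, as in Demko, Moss and Smith (1984), using a Chebyshev polynomial familiar from iterative methods for ill-conditioned equations [Nemirovsky (1992)]. Our construction combines the fast Walsh–Hadamard transform with the idea of von Neumann (1956) of protecting a noisy computation by redundancy. The likelihood bound follows Barron and Cover (1991).

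### 1.2. Structural equation models and faithfulness

By a DAG we mean a pair $(B,\Omega)$. The nonzero entries of $B=(\beta_{k,j})$ define an acyclic graph with edges $k\to j$, and $\Omega=\operatorname{diag}(\omega_1^2,\ldots,\omega_p^2)$ is positive definite. The pair describes the equations
$$
X_j=\sum_k\beta_{k,j}X_k+\epsilon_j,\qquad \epsilon_j\sim\mathcal N(0,\omega_j^2)\ \text{independent},
$$
whose solution has inverse covariance matrix
$$
\Theta(B,\Omega):=(I-B)\Omega^{-1}(I-B)^T .
$$
Every d-separation in the graph implies a conditional independence. The distribution is *faithful* to the DAG if it has no other conditional independences. A *v-structure* is a configuration $k\to j\leftarrow l$ with $k$ and $l$ nonadjacent. We use two standard facts [Spirtes, Glymour and Scheines (2000), Chapter 3].

**(F1)** Two nodes are nonadjacent if and only if some set d-separates them. A common neighbor $j$ of nonadjacent nodes $k,l$ lies in none of their d-separating sets if $k\to j\leftarrow l$, and in all of them otherwise.

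**(F2)** For a fixed graph, the edge weights and error variances that give an unfaithful distribution form a Lebesgue null set.

## 2. The setting and the estimator

We observe an $n\times p$ matrix $X$, $p\ge2$, with independent $\mathcal N(0,\Sigma_0)$ rows, and put $\Sigma_n:=X^TX/n$. A DAG *represents* $\Sigma$ if $\Theta(B,\Omega)=\Sigma^{-1}$. Let $s_B$ be its number of edges, and let $s(\Sigma)$ be the minimum of $s_B$ over all DAGs representing $\Sigma$. The minimizers are the minimal-edge I-MAPs, and $s_0:=s(\Sigma_0)$. We write
$$
\nu_b(B):=\#\{(k,j):|\beta_{k,j}|\ge b\}.
$$
For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the sum of the absolute values of the entries.

We work with an upper bound $\sigma_0^2$ on the variances and a lower bound $\Lambda_{\min}^2$ on the eigenvalues. Rescaling all variables by a common factor changes no edge weight. We therefore take $\Lambda_{\min}=1$, write $\kappa$ for the ratio $\sigma_0^2/\Lambda_{\min}^2$, and set
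$$
\mathcal C:=\{\Sigma:\ \Sigma\succeq I,\ \max_j\Sigma_{j,j}\le\kappa\}.
$$

### 2.1. The $\ell_0$-penalized maximum likelihood estimator

With $l_n(\Theta):=\operatorname{trace}(\Theta\Sigma_n)-\log\det\Theta$, let
$$
(\hat B,\hat\Omega)\in\arg\min\bigl\{l_n(\Theta(B,\Omega))+\lambda^2s_B:\ (B,\Omega)\text{ a DAG},\ \Theta(B,\Omega)^{-1}\in\mathcal C\bigr\}. \tag{1}
$$
A minimizer exists by compactness and the lower semicontinuity of $s_B$. Put $\hat s:=s_{\hat B}$ and $\hat\Sigma:=\Theta(\hat B,\hat\Omega)^{-1}$.

Van de Geer and Bühlmann use the same criterion, but exclude degenerate fits by limiting the number of parents. We use the constraint $\mathcal C$, so the two bounds must be known. Our upper bound is proved for (1) only. Our lower bound covers all estimators.

### 2.2. Permutations and the size of the coefficients

For an order $\pi$ of the variables, let $B_\Sigma(\pi)$ be the matrix whose $j$th column holds the coefficients of the regression, under $\Sigma$, of $X_j$ on the variables preceding it. Together with the residual variances, these matrices give exactly the DAGs representing $\Sigma$. The central question is how large $\nu_b(B_\Sigma(\pi))$ can be compared with $s(\Sigma)$.

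#### 2.2.1. Two examples

Take a node with $d$ independent parents of weight $d^{-1/2}$, with all error variances equal to one. If the child is listed first, any two parents become joined by an edge of absolute weight between $1/(2d)$ and $1/d$. With $b=1/(2d)$, the change of order multiplies the number of edges by a factor of order $1/b$.

More is possible in a vector AR(1) model $Y_i=aU_iY_{i-1}+\epsilon_i$, $i=1,\ldots,r$, in dimension $m$, with sparse orthogonal matrices $U_i$. If $Y_0$ and $Y_r$ are listed first, the weights between them are the entries of $a^rU_r\cdots U_1$. When the $U_i$ are the stages of a fast Hadamard transform, there are $m^2$ such weights, all of size $a^rm^{-1/2}$. This is the example behind Section 5. For the main result we remove the loss $a^r$ while keeping all variances bounded.

## 3. Conditions and main results

**Condition 3.1.** We have $\Sigma_0\in\mathcal C$.

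**Condition 3.2.** For some $0<b\le1/2$ and $0\le\eta_1<1$, there is a minimal-edge I-MAP $(B_0,\Omega_0)$ of $\Sigma_0$ with $\nu_b(B_0)\ge(1-\eta_1)s_0$.

Let $\mathcal P$ be the set of $\Sigma_0$ that satisfy both conditions and have $s_0\ge p$. The last requirement places us in what van de Geer and Bühlmann call the standard sparsity regime. The *minimax factor* is
$$
\rho^*:=\inf\Bigl\{\rho:\ \text{some statistic }S\text{ has }\inf_{\Sigma_0\in\mathcal P}\mathbb P_{\Sigma_0}(S\le s_0\le\rho S)\ge\tfrac23\Bigr\}.
$$
We define the noise level $\lambda_0$ by
$$
\lambda_0^2:=\frac{28\log(\kappa np)}{n}.
$$
Throughout, $b_0>0$ is a sufficiently small absolute constant.

**Theorem 3.1.** *Suppose that*
$$
\kappa\ge50,\qquad \frac{96\kappa\lambda_0^2}{1-\eta_1}\le b^2\le b_0^2,\qquad p\ge9b^{-2}\log^2(1/b).
$$
*Then*
$$
\frac{\psi(b)}{300}\le\rho^*\le\frac{7200\,\kappa^2}{1-\eta_1}\,\psi(b).
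$$

The lower bound comes from the following example, which puts no restriction on $n$.

**Theorem 3.2.** *Let $\kappa\ge50$, $0<b\le b_0$ and $p\ge9b^{-2}\log^2(1/b)$. For every $n\ge1$ and $\delta>0$ there are $\Sigma_1,\Sigma_2\in\mathcal C$ with the following properties.*

1. *Each has a unique minimal-edge I-MAP and is faithful to it. All weights of this DAG exceed $b$ in absolute value.*
2. *In both DAGs, each node has at most $b^{-2}$ parents, and each connected component has at most $9b^{-2}\log^2(1/b)$ nodes.*
3. *We have $s(\Sigma_1)\ge p$ and $s(\Sigma_2)\ge\psi(b)\,s(\Sigma_1)/300$.*
4. *The laws of $X$ under $\Sigma_1$ and $\Sigma_2$ are at total variation distance at most $\delta$.*

The upper bound rests on a deterministic inequality.

**Theorem 3.3.** *For every $\Sigma\in\mathcal C$, every order $\pi$ and every $0<b\le1/2$,*
$$
\nu_b(B_\Sigma(\pi))\le300\,\kappa^2\,\psi(b)\,s(\Sigma).
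$$

**Theorem 3.4.** *Assume Conditions 3.1 and 3.2, with $s_0\ge1$, and let*
$$
2\lambda_0^2\Bigl(\frac p{s_0}\vee1\Bigr)\le\lambda^2\le\frac{(1-\eta_1)b^2}{48\kappa}.
$$
*With probability at least $1-2/p$, the estimator (1) satisfies*
$$
\frac{(1-\eta_1)\,s_0}{2400\,\kappa^2\psi(b)}\le\hat s\le3s_0 .
$$

The proofs are in Section 7.

**Remark 3.1.** The factor $\psi(b)$ is due to the unknown order. If (1) is restricted to DAGs compatible with a given order of $B_0$, inequality (8) below gives $\hat s\ge(1-\eta_1)s_0/2$.

**Remark 3.2.** The bound $\hat s\le3s_0$ uses only Condition 3.1 and the lower bound on $\lambda$. Apply it to $\Sigma_1$ with any $\lambda^2\ge2\lambda_0^2$, and use property 4. Under $\Sigma_2$ we get $\hat s\le900s_0/\psi(b)$ with probability at least $1-2/p-\delta$. For small $b$ the estimator thus misses almost all true edges, although each of them may be far above the noise level.

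## 4. A discussion of the conditions

### 4.1. The beta-min condition

Theorem 3.2 shows that the permutation beta-min condition cannot be replaced by the same condition on all minimal-edge I-MAPs, even with $\eta_1=0$ and with faithfulness added.

The matrices $\Sigma_1$ and $\Sigma_2$ are small perturbations of a single matrix that has both a sparse and a dense representation. In an order of the sparse DAG, $\Sigma_2$ has at least $s(\Sigma_2)$ nonzero coefficients. All but $s(\Sigma_1)$ of them tend to zero with the perturbation. This is the situation that the permutation condition excludes.

The size of the perturbation depends on $n$ and $p$. Our results concern uniform guarantees. They say nothing about randomly drawn weights, or about consistency at a fixed $\Sigma_0$.

### 4.2. Sparsity in all orders

Van de Geer and Bühlmann also assume that in every order each node has at most $\tilde\alpha n/\log p$ parents, for a constant $\tilde\alpha$. Variables in different components are independent, so by property 2 our example satisfies this as soon as $\tilde\alpha n/\log p\ge9b^{-2}\log^2(1/b)$. In that range, adding the assumption does not change the order of $\rho^*$.

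### 4.3. The bound on the variances

Condition 3.1 bounds the squared length of each column of $B_\Sigma(\pi)$ by $\kappa$. This alone gives $\nu_b(B_\Sigma(\pi))\le2\kappa b^{-2}s(\Sigma)$. Theorem 3.3 gains two logarithms, and both appear in the construction. A Hadamard transform of size $b^{-2}$ takes about $\log(1/b)$ sparse steps. Each step adds noise, and we keep the variances bounded by carrying each coordinate on about $\log(1/b)$ nodes.

## 5. The case of bounded eigenvalues

Condition 3.1 allows the largest eigenvalue to grow. Many analyses use the smaller class
$$
\mathcal C^*:=\{\Sigma:\ I\preceq\Sigma\preceq\kappa I\}.
$$
This improves the logarithmic correction but not the power of $b$, however close $\kappa$ is to one.

**Theorem 5.1.** *Fix $\kappa>1$ and $0\le\eta_1<1$, and replace $\mathcal C$ by $\mathcal C^*$ in Condition 3.1 and in (1). There are positive constants $c,C,b_1$, depending only on $\kappa$ and $\eta_1$, such that if $96\kappa\lambda_0^2/(1-\eta_1)\le b^2\le b_1^2$ and $p\ge b^{-2}$, then*
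$$
b^{-2}e^{-C\sqrt{\log(1/b)}}\le\rho^*\le b^{-2}e^{-c\sqrt{\log(1/b)}} .
$$
*The upper bound is attained by $S=\hat s/3$ with $\lambda^2=2\lambda_0^2$.*

## 6. Conclusions

Strong edges in the true DAG suffice to estimate its size within a constant factor when the order of the variables is known. When the order is unknown, the best factor in the setting of Theorem 3.1 is of order $\psi(b)$, and the constrained $\ell_0$-penalized likelihood attains it. A constant-factor guarantee therefore requires an assumption beyond faithfulness and large true weights, whatever the estimator.

## 7. Proofs

### 7.1. A brief outline of the proofs

Section 7.2 proves Theorem 3.3. We approximate each regression vector by $r$ steps of a preconditioned Chebyshev iteration. The total squared error is of order $s/r^2$, while the $\ell_1$-norm grows at most like $6^r$. Section 7.3 shows that $\hat\Sigma$ and $\Sigma_0$ have similar coefficients in every order. Applying Theorem 3.3 to $\hat\Sigma$ in the true order then gives Theorem 3.4.

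For the lower bound, Section 7.4 builds a network with $O(R^2)$ edges that transmits a signal through $2R$ layers with gain one and bounded variances. Section 7.5 couples many copies of it by Hadamard matrices and perturbs the result. Section 7.6 proves Theorems 3.2 and 3.1, and Section 7.7 treats bounded eigenvalues.

### 7.2. Large coefficients in an arbitrary order

Let $\Sigma\in\mathcal C$, $\Theta:=\Sigma^{-1}$ and $s:=s(\Sigma)$. The case $s=0$ is trivial. A node that is isolated in a minimal-edge I-MAP is independent of the others, so it is isolated in every order. We delete such nodes, and may then assume $p\le2s$.

A minimal-edge I-MAP gives a factorization $\Theta=LL^T$ in which the column $L_j$ has $s_j+1$ nonzero entries and $\sum_js_j=s$. Since $\Theta\preceq I$, we have $\|L_j\|_2\le1$. Hence
$$
\|\Theta\|_1\le\sum_j\|L_j\|_1^2\le\sum_j(s_j+1)=s+p .
$$
Let $D$ be the diagonal matrix with entries $D_k:=1+\sum_l|\Theta_{l,k}|$. Then
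$$
\operatorname{trace}D\le5s,\qquad\Theta\preceq I\preceq D,\qquad\|\Theta D^{-1}v\|_1\le\|v\|_1\quad\text{for all }v\in\mathbb R^p. \tag{2}
$$

Now fix any order $\pi$. Write $B:=B_\Sigma(\pi)$, with columns $\beta_j$ and residual variances $\omega_j^2\le\kappa$. Let $F_j$ consist of $j$ and the nodes after it. With $e_j$ the $j$th unit vector, put
$$
u_j:=\Sigma(e_j-\beta_j).
$$
This is the vector of covariances between the variables and the $j$th residual, so it is supported on $F_j$. The identity $\Sigma=\Sigma\Theta\Sigma=\sum_ju_ju_j^T/\omega_j^2$ gives
$$
\sum_ju_ju_j^T\preceq\kappa\Sigma . \tag{3}
$$

Let $v_1,\ldots,v_p$ be any vectors. We have $\Theta u_j=e_j-\beta_j$. So if $|\beta_{k,j}|\ge b$, the $k$th entry of either $\Theta v_j$ or $\Theta(u_j-v_j)$ is at least $b/2$ in absolute value. Therefore
$$
\nu_b(B)\le\frac2b\sum_j\|\Theta v_j\|_1+\frac4{b^2}\sum_j\|\Theta(u_j-v_j)\|_2^2 . \tag{4}
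$$

**Lemma 7.1.** *For every integer $r\ge0$ there are vectors $v_j$ with*
$$
\max_j\|\Theta v_j\|_1\le6^r,\qquad\sum_j\|\Theta(u_j-v_j)\|_2^2\le\frac{5\kappa^2s}{(2r+1)^2}.
$$

*Proof.* Let $T_k$ be the Chebyshev polynomial of the first kind, and define
$$
Q(t):=\frac{(-1)^rT_{2r+1}(\sqrt t)}{(2r+1)\sqrt t}=1-\sum_{i=1}^rc_it^i .
$$
Then $tQ(t)^2\le(2r+1)^{-2}$ on $[0,1]$. By the recurrence $T_{k+1}(t)=2tT_k(t)-T_{k-1}(t)$, the absolute values of the coefficients of $T_k$ sum to at most $(1+\sqrt2)^k$. For $r\ge1$ this gives
$$
\sum_{i=1}^r|c_i|\le\frac{(1+\sqrt2)^{2r+1}}{2r+1}\le6^r ,
$$
and for $r=0$ the sum is empty.

Fix $j$, let $P$ be the coordinate projection onto $F_j$, and put
$$
A:=D^{-1}P\Theta P,\qquad v_j:=u_j-Q(A)u_j .
$$
Since $Pu_j=u_j$ and $P\beta_j=0$, we have $Au_j=D^{-1}e_j$. Thus
$$
\Theta v_j=\sum_{i=1}^rc_i\,\Theta D^{-1}(P\Theta D^{-1})^{i-1}e_j ,
$$
and (2) gives $\|\Theta v_j\|_1\le6^r$.

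Next, $A=D^{-1/2}MD^{1/2}$ with $M:=D^{-1/2}P\Theta PD^{-1/2}$, and $0\preceq M\preceq I$ by (2). The vector $Q(A)u_j$ is supported on $F_j$, and $\Theta^2\preceq\Theta$. Hence
$$
\|\Theta Q(A)u_j\|_2^2\le(Q(A)u_j)^T\Theta\,Q(A)u_j=u_j^TD^{1/2}MQ(M)^2D^{1/2}u_j\le\frac{u_j^TDu_j}{(2r+1)^2}.
$$
Finally, (3) and (2) give $\sum_ju_j^TDu_j\le\kappa\operatorname{trace}(D\Sigma)\le5\kappa^2s$. ∎

*Proof of Theorem 3.3.* Take $r:=\lfloor\log(1/b)/(2\log6)\rfloor$. Then $6^r\le b^{-1/2}$ and $2r+1\ge\log(1/b)/(2\log6)$. By (4), Lemma 7.1 and $p\le2s$,
$$
\nu_b(B)\le4sb^{-3/2}+80(\log6)^2\kappa^2s\,\psi(b).
$$
Since $b^{1/2}\log^2(1/b)\le16/e^2$, the first term is at most $9s\psi(b)$. Also $80(\log6)^2<257$ and $\kappa\ge1$. ∎

### 7.3. Bounds for the estimator

For positive definite $\Sigma,\Sigma'$, let
$$
H(\Sigma,\Sigma'):=\log\det\frac{\Sigma+\Sigma'}2-\frac12\log\det\Sigma-\frac12\log\det\Sigma'\ \ge0 .
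$$
The Hellinger affinity of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ equals $\exp(-H(\Sigma,\Sigma')/2)$.

**Lemma 7.2.** *For $\Sigma,\Sigma'\in\mathcal C$ and every order $\pi$,*
$$
\|B_\Sigma(\pi)-B_{\Sigma'}(\pi)\|_F^2\le8\kappa H(\Sigma,\Sigma').
$$

*Proof.* Let $(\beta_j,\omega_j^2)$, $(\beta_j',\omega_j'^2)$ and $(\bar\beta_j,\bar\omega_j^2)$ be the regression vectors and residual variances under $\Sigma$, $\Sigma'$ and $(\Sigma+\Sigma')/2$. By Pythagoras' theorem,
$$
2\bar\omega_j^2=\omega_j^2+\omega_j'^2+(\bar\beta_j-\beta_j)^T\Sigma(\bar\beta_j-\beta_j)+(\bar\beta_j-\beta_j')^T\Sigma'(\bar\beta_j-\beta_j').
$$
As $\Sigma,\Sigma'\succeq I$, it follows that $\bar\omega_j^2\ge\omega_j\omega_j'+\|\beta_j-\beta_j'\|_2^2/4$. The determinant of a covariance matrix is the product of its residual variances, and $\omega_j\omega_j'\le\kappa$. Hence
$$
H(\Sigma,\Sigma')\ge\sum_j\log\Bigl(1+\frac{\|\beta_j-\beta_j'\|_2^2}{4\kappa}\Bigr).
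$$
We have $\|\beta_j\|_2^2\le\beta_j^T\Sigma\beta_j\le\kappa$, and likewise for $\beta_j'$. So each fraction is at most one. Now use $\log(1+t)\ge t/2$ on $[0,1]$. ∎

**Lemma 7.3.** *Assume Condition 3.1 and put $\Theta_0:=\Sigma_0^{-1}$. With probability at least $1-2/p$, every DAG $(B,\Omega)$ that represents some $\Sigma\in\mathcal C$ satisfies*
$$
l_n(\Sigma^{-1})-l_n(\Theta_0)\ge2H(\Sigma,\Sigma_0)-\lambda_0^2(s_B+p).
$$

*Proof.* For $\Theta=\Sigma^{-1}$, let $Z(\Theta):=l_n(\Theta)-l_n(\Theta_0)-2H(\Sigma,\Sigma_0)$. The formula for the affinity gives $\mathbb E\exp(-nZ(\Theta)/4)=1$, so
$$
\mathbb P\bigl(Z(\Theta)\le-4t/n\bigr)\le e^{-t}. \tag{5}
$$
Using $\Sigma+\Sigma_0=\Sigma(\Theta+\Theta_0)\Sigma_0$, we find
$$
Z(\Theta)=\operatorname{trace}\bigl((\Theta-\Theta_0)\Sigma_n\bigr)-2\log\det\frac{\Theta+\Theta_0}2+2\log\det\Theta_0 .
$$
The gradient is $\Sigma_n-2(\Theta+\Theta_0)^{-1}$, whose nuclear norm is at most $\operatorname{trace}\Sigma_n+2\kappa p$. By Markov's inequality, $\operatorname{trace}\Sigma_n\le\kappa p^2$ with probability at least $1-1/p$. On this event $Z$ is Lipschitz in operator norm on the positive definite matrices, with constant $2\kappa p^2$.

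Parametrize a DAG as in the lemma by $L:=(I-B)\Omega^{-1/2}$, so that $\Theta=LL^T$ and $\|L\|\le1$. There are at most $p^{2s}$ graphs with $s$ edges. For each of them, the $s+p$ free entries of $L$ lie in $[-1,1]$. Divide this cube into cells of side $1/J$, where $J:=\lceil\kappa np^2\rceil$, and select one admissible point in each cell that contains one. Within a cell, $\|L-L'\|\le p/J$, so $\|\Theta-\Theta'\|\le2p/J$. On the event above, $Z$ thus varies by at most $4p/n$ over the admissible points of a cell.

Put $\ell:=\log(\kappa np)$. Since $2J\le\kappa np^4$, at most $\exp((6s+4p)\ell)$ points with $s$ edges are selected. Apply (5) to each of them with $t=(7s+5p)\ell$. The total exceptional probability is at most
$$
\sum_{s\ge0}e^{-(s+p)\ell}\le2p^{-p}\le1/p .
$$
Outside the two exceptional events, every admissible DAG with $s$ edges has
$$
Z(\Theta)\ge-\frac{4(7s+5p)\ell+4p}n\ge-\lambda_0^2(s+p),
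$$
because $\ell\ge1/2$. ∎

*Proof of Theorem 3.4.* We work on the event of Lemma 7.3. Comparing the criterion in (1) at $(\hat B,\hat\Omega)$ and at $(B_0,\Omega_0)$ gives
$$
2H(\hat\Sigma,\Sigma_0)+\lambda^2\hat s\le\lambda^2s_0+\lambda_0^2(\hat s+p)\le\lambda^2s_0+\frac{\lambda^2}2(\hat s+s_0).
$$
Hence
$$
4H(\hat\Sigma,\Sigma_0)+\lambda^2\hat s\le3\lambda^2s_0, \tag{6}
$$
and in particular $\hat s\le3s_0$.

Let $\pi_0$ be an order of $B_0$. By (6) and Lemma 7.2,
$$
\|B_{\hat\Sigma}(\pi_0)-B_0\|_F^2\le6\kappa\lambda^2s_0 . \tag{7}
$$
So the two matrices differ by more than $b/2$ in at most $24\kappa\lambda^2s_0/b^2\le(1-\eta_1)s_0/2$ entries. With Condition 3.2 we obtain
$$
\nu_{b/2}\bigl(B_{\hat\Sigma}(\pi_0)\bigr)\ge(1-\eta_1)s_0/2 . \tag{8}
$$
On the other hand, $s(\hat\Sigma)\le\hat s$ and $\psi(b/2)\le4\psi(b)$. Theorem 3.3 therefore bounds the left side of (8) by $1200\kappa^2\psi(b)\hat s$. ∎

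### 7.4. An averaging network

In this section and the next, each node $v$ has an integer *height* $h(v)$. The *span* of an edge $u\to v$ is $|h(u)-h(v)|$.

**Lemma 7.4.** *For every integer $R\ge2$ there is a covariance matrix $\Gamma$ on $q\le4R^2$ nodes, with smallest eigenvalue greater than $1$ and diagonal entries at most $48$, that has the following properties. The heights lie in $\{0,\ldots,2R\}$, there are nodes $x,y$ with $h(x)=0$ and $h(y)=2R$, and $\Gamma$ is represented by two DAGs such that:*

- *(a) the first has between $q-1$ and $8R^2$ edges, all of span one;*
- *(b) in the second, $x$ is the only parent of $y$, with weight $1$, and all other edges have span at most $R$;*
- *(c) all weights in both DAGs are at least $1/(24R^2)$ in absolute value.*

*Proof.* **The first DAG.** Let $w$ be the power of two with $R\le w<2R$. Put $w_i:=\min(2^i,w)$ for $0\le i<R$. Then $w_{R-1}=w$ and
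$$
\sum_{i=1}^{R-1}\frac1{w_i}\le1+\frac Rw\le2 . \tag{9}
$$

A *stage* has layers $0,\ldots,R$. Layer $0$ is a single input $\xi_{\rm in}$, and layer $R$ is a single output $\xi_{\rm out}$. For $i<R$, layer $i$ consists of variables $\xi_{i,a}$, with $a$ read modulo $w_i$. The nodes of layers $1,\ldots,R-1$ are called *inner*. With independent standard normal errors, set
$$
\xi_{i,a}=\tfrac12(\xi_{i-1,2a}+\xi_{i-1,2a+1})+\epsilon_{i,a}\quad(1\le i<R),\qquad
\xi_{\rm out}=\frac1w\sum_{a=0}^{w-1}\xi_{R-1,a}+\epsilon_{\rm out}.
$$
This is well defined because $w_{i-1}$ divides $w_i$. For $i=1$ the two parents coincide and the weight is $1$.

The network consists of two stages in series, with independent errors. The first has input $x\sim\mathcal N(0,1)$ and output $z$. The second has input $z$ and output $y$. The height of a node is its layer number, counted from $x$. There are $q\le1+2Rw\le4R^2$ nodes and at most $4Rw\le8R^2$ edges. Every node other than $x$ has a parent, and the weights are $1$, $1/2$ or $1/w$. This proves (a), and (c) for the first DAG.

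**Variances and eigenvalues.** By induction on $i$,
$$
\xi_{i,a}=\xi_{\rm in}+\sum_{t=0}^{i-1}2^{-t}\sum_{c=0}^{2^t-1}\epsilon_{i-t,\,2^ta+c}.
$$
The $t$th term is an average of $\min(2^t,w_{i-t})$ independent errors. Its variance is therefore at most $2^{-t}+1/w_{i-t}$. By (9), $\operatorname{Var}(\xi_{i,a}-\xi_{\rm in})\le4$.

As $a$ runs through layer $i$, the indices $2a$ and $2a+1$ cover layer $i-1$ evenly. So the average of an inner layer equals the average of the preceding layer plus the average of its own errors. Hence
$$
\xi_{\rm out}-\xi_{\rm in}=\epsilon_{\rm out}+\sum_{u\text{ inner}}g_u\epsilon_u,\qquad g_u:=1/w_i\ \text{ for }u\text{ in layer }i. \tag{10}
$$
By (9), this has variance at most $3$. All variances in the network are thus at most $1+3+4=8$.

The weights are nonnegative. At each node the incoming weights sum to at most $1$ and the outgoing weights to at most $2$. By Schur's test the weight matrix has norm at most $\sqrt2$, so the inverse covariance matrix has norm at most $(1+\sqrt2)^2<6$. We let $\Gamma$ be six times the covariance matrix of the network. This scaling does not affect regression coefficients, which we compute in the unscaled network.

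**The second DAG.** List $x,y,z$ first, then the inner nodes of the first stage layer by layer, and then those of the second stage in the same way. The variables $x$, $z-x$ and $y-z$ are independent, and the last two have equal variance. So the regression of $y$ on $x$ is $x$, and the regression of $z$ on $(x,y)$ is $(x+y)/2$.

Let $v$ be an inner node, and let $E$ be the set of earlier inner nodes of the same stage. With the input and output of that stage, put
$$
\zeta:=\xi_{\rm out}-\xi_{\rm in}-\sum_{u\in E}g_u\epsilon_u,\qquad\tau:=\operatorname{Var}(\zeta).
$$
By (10), we have $1\le\tau\le3$, $\tau\in w^{-2}\mathbb Z$ and $\operatorname{Cov}(\epsilon_v,\zeta)=g_v$.

The variables listed before $v$ span the same space as $\zeta$, the errors $\epsilon_u$ for $u\in E$, and some further variables. These are $x$ and $y-z$ if $v$ is in the first stage, and all variables of the first stage if $v$ is in the second. Apart from $\zeta$, all of these generators are independent of $(\epsilon_v,\zeta)$. The parents of $v$ in the first DAG precede $v$. Hence the regression of $\xi_v$ on its predecessors is
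$$
(\xi_v-\epsilon_v)+\frac{g_v}{\tau}\zeta .
$$

Both $\xi_v-\epsilon_v$ and $\zeta$ are linear combinations of predecessors belonging to the stage of $v$, its input and output included. This proves (b). Their coefficients lie in $\frac12\mathbb Z$ and $\frac1{2w}\mathbb Z$ respectively, and $g_v\in\frac1w\mathbb Z$. So $\tau$ times any regression coefficient lies in $\frac1{2w^2}\mathbb Z$. A nonzero coefficient is therefore at least $1/(6w^2)\ge1/(24R^2)$ in absolute value, which proves (c). ∎

### 7.5. Lifting and perturbing

**Lemma 7.5.** *Let $\Gamma$ be a nonsingular covariance matrix on $q$ nodes with heights in $\{0,\ldots,g\}$, $g\ge1$. Let $x,y$ be nodes with $h(x)=0$ and $h(y)=g$, and put $m:=2^{g+1}$. There is a covariance matrix $\Sigma_*$ on $q$ blocks of $m$ nodes, with the same eigenvalues and diagonal entries as $\Gamma$ apart from multiplicity, such that every DAG representing $\Gamma$ lifts to a DAG representing $\Sigma_*$ as follows.*

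- *An edge $u\to v$ of weight $\beta$ and span $d$ gives each node of block $v$ exactly $2^{d+1}$ parents in block $u$. There are no other edges.*
- *The lifted weights are at least $|\beta|2^{-d/2}/(2q)$ in absolute value. For an edge $x\to y$, their absolute value is exactly $|\beta|m^{-1/2}$.*
- *Every edge of the lifted DAG belongs to a v-structure.*

*Proof.* Assign to the nodes distinct, equally spaced angles $\theta_v\in[0,\pi/4]$, with $\theta_x=0$ and $\theta_y=\pi/4$. Let $O(\theta)$ be the rotation of the plane by $\theta$. Define the orthogonal matrices
$$
W:=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
U_v:=W^{\otimes h(v)}\otimes I_2^{\otimes(g-h(v))}\otimes O(\theta_v).
$$
Take $m$ independent $\mathcal N(0,\Gamma)$ vectors, and collect their $v$th coordinates in $\xi_v\in\mathbb R^m$. Let $\Sigma_*$ be the covariance matrix of the blocks $Y_v:=U_v\xi_v$. It is orthogonally similar to $\Gamma\otimes I_m$, and its diagonal blocks are $\Gamma_{v,v}I_m$.

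If $(B,\Omega)$ represents $\Gamma$, with error vectors $\epsilon_v\in\mathbb R^m$, then
$$
Y_v=\sum_u\beta_{u,v}\,U_vU_u^TY_u+U_v\epsilon_v .
$$
The vectors $U_v\epsilon_v$ are independent with law $\mathcal N(0,\omega_v^2I_m)$. So these equations form a DAG representing $\Sigma_*$, with no edges inside a block.

The matrix $U_vU_u^T$ is a Kronecker product of $d$ copies of $W$, identity matrices, and $O(\theta_v-\theta_u)$. For $u\ne v$, all four entries of the last factor are at least $\sin(\pi/(4q))\ge1/(2q)$ in absolute value. For the pair $x,y$ they equal $\pm2^{-1/2}$. This gives the first two claims. For the third, a node with a parent in block $u$ has at least two, and these are nonadjacent. ∎

**Lemma 7.6.** *Let $\Sigma_*$ be a $p_0\times p_0$ matrix satisfying the inequalities that define $\mathcal C$ strictly. Suppose it is represented by two DAGs, with $t_1$ and $t_2$ edges, in which all weights exceed $b$ in absolute value and every edge belongs to a v-structure. Then for all $p\ge p_0$, $n\ge1$ and $\delta>0$ there are $p\times p$ matrices $\Sigma_1,\Sigma_2\in\mathcal C$ with properties 1 and 4 of Theorem 3.2. The graph of the minimal-edge I-MAP of $\Sigma_i$ consists of $\lfloor p/p_0\rfloor$ copies of the $i$th graph and isolated nodes, so that $s(\Sigma_i)=\lfloor p/p_0\rfloor t_i$. The same holds with $\mathcal C^*$ in place of $\mathcal C$.*

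*Proof.* Take $\lfloor p/p_0\rfloor$ independent copies of the model, and add independent variables with variance in $(1,\kappa)$ to reach dimension $p$. The resulting covariance matrix is represented by two DAGs, with graphs $G_1$ and $G_2$ as described. By (F2), an arbitrarily small change in the parameters on $G_i$ gives a matrix $\Sigma_i$ that is faithful to $G_i$. If the changes are small enough, the weights still exceed $b$ in absolute value and $\Sigma_i$ stays in the class. Property 4 then follows by continuity, since $\Sigma_1$ and $\Sigma_2$ approach the same nonsingular matrix.

It remains to prove minimality and uniqueness. Let $G$ be the graph of any DAG representing $\Sigma_i$. By faithfulness, every d-separation in $G$ also holds in $G_i$. By (F1), every adjacency of $G_i$ is then an adjacency of $G$. So $G_i$ has the minimal number of edges. If $G$ has equally many, the adjacencies coincide, and by (F1) so do the v-structures. Every edge of $G_i$ lies in a v-structure, so $G=G_i$. Finally, the graph and $\Sigma_i$ determine the parameters. ∎

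### 7.6. Collecting the results

*Proof of Theorem 3.2.* Let $R$ be the largest integer with $m:=2^{2R+1}<b^{-2}$. Then
$$
m\ge b^{-2}/4,\qquad R\le\log(1/b)/\log2,
$$
and $R$ is large when $b_0$ is small. Apply Lemma 7.5, with $g=2R$, to the matrix $\Gamma$ of Lemma 7.4. The lifted model has
$$
p_0=qm\le4R^2b^{-2}\le9b^{-2}\log^2(1/b)
$$
nodes. It satisfies the inequalities defining $\mathcal C$ strictly, because $\kappa\ge50$.

The edge $x\to y$ of the second DAG lifts to $m^2$ edges of absolute weight $m^{-1/2}>b$. Every other lifted edge, in either DAG, has absolute weight at least
$$
\frac1{24R^2}\cdot\frac{2^{-R/2}}{8R^2}.
$$
For large $R$ this exceeds $m^{-1/2}=2^{-R-1/2}$. Each node has at most $\max(m,q2^{R+1})$ parents, and for large $R$ this maximum equals $m<b^{-2}$.

The numbers of edges of the two lifted DAGs satisfy
$$
2p_0\le4m(q-1)\le t_1\le32R^2m,\qquad t_2\ge m^2 .
$$
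Therefore
$$
\frac{t_2}{t_1}\ge\frac m{32R^2}\ge\frac{(\log2)^2}{128}\,\psi(b)\ge\frac{\psi(b)}{300}.
$$
Lemma 7.6 now gives the theorem, with $s(\Sigma_1)\ge2p_0\lfloor p/p_0\rfloor\ge p$. ∎

*Proof of Theorem 3.1.* Take $\Sigma_1,\Sigma_2$ from Theorem 3.2 with $\delta=1/4$. Both belong to $\mathcal P$, since $\psi(b)\ge300$ for $b\le b_0$. Suppose that a statistic $S$ attains the factor $\rho$. The event $A_i:=\{S\le s(\Sigma_i)\le\rho S\}$ has probability at least $2/3$ under $\Sigma_i$. So $A_1\cap A_2$ has probability at least $1/12$ under $\Sigma_1$. On this event,
$$
s(\Sigma_2)\le\rho S\le\rho\,s(\Sigma_1).
$$
Hence $\rho\ge\psi(b)/300$.

For the upper bound, apply Theorem 3.4 with $\lambda^2=2\lambda_0^2$ and take $S:=\hat s/3$. The assumption on $p$ ensures that $1-2/p\ge2/3$. ∎

### 7.7. Proof of Theorem 5.1

Constants in this section depend only on $\kappa$ and $\eta_1$, and $b$ is sufficiently small.

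**Upper bound.** Let $\Sigma\in\mathcal C^*$, and use the notation of Section 7.2. For an integer $r\ge1$, let $K:=\{k:D_k\le e^r\}$. By (2), at most $5se^{-r}$ nodes lie outside $K$. Let $u_j'$ be the part of $u_j$ supported outside $K$. By (3),
$$
\sum_j\|u_j'\|_2^2\le5\kappa^2se^{-r}.
$$

Fix $j$. Now let $P$ be the coordinate projection onto $F_j\cap K$, and put $A:=P(I-\Theta)P$. Then $\|A\|\le1-1/\kappa$. From $u_j=Pu_j+u_j'$ and $P\Theta u_j=Pe_j$ we get $(I-A)Pu_j=Pe_j-P\Theta u_j'$. Thus
$$
Pu_j=\sum_{i\ge0}A^i\bigl(Pe_j-P\Theta u_j'\bigr).
$$
With $v_j:=\sum_{i=0}^{r-1}A^iPe_j$, it follows that
$$
\|\Theta(u_j-v_j)\|_2\le\|u_j-v_j\|_2\le\kappa e^{-r/\kappa}+(1+\kappa)\|u_j'\|_2 .
$$
The columns of $\Theta$ and of $I-\Theta$ indexed by $K$ have $\ell_1$-norm at most $e^r$. Hence $\|\Theta v_j\|_1\le\sum_{i=1}^re^{ri}\le2e^{r^2}$. Inequality (4) now gives
$$
\nu_b(B_\Sigma(\pi))\le8se^{r^2}b^{-1}+C_1se^{-r/\kappa}b^{-2}.
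$$
Take $r:=\lfloor\sqrt{\log(1/b)/2}\rfloor$, so that $e^{r^2}\le b^{-1/2}$. Then
$$
\nu_b(B_\Sigma(\pi))\le C_2\,b^{-2}e^{-c_2\sqrt{\log(1/b)}}\,s(\Sigma). \tag{11}
$$

Since $\mathcal C^*\subset\mathcal C$, inequalities (6) and (8) remain valid for the estimator over $\mathcal C^*$. Combine them with (11), applied to $\hat\Sigma$ at level $b/2$. For small $b$, the constant factors are absorbed by reducing $c_2$.

**Lower bound.** Fix $a\in(0,1)$ with $((1+a)/(1-a))^2<\kappa$. Consider the stationary AR(1) chain $\xi_0,\ldots,\xi_{2R}$ with correlations $a^{|i-j|}$. The eigenvalues of its correlation matrix lie between $(1-a)/(1+a)$ and $(1+a)/(1-a)$. So a multiple $\Gamma$ of that matrix has all eigenvalues in $(1,\kappa)$. Put $x:=\xi_0$, $y:=\xi_{2R}$ and $h(\xi_i):=iR$. In the notation of Lemma 7.5,
$$
q=2R+1,\qquad g=2R^2,\qquad m=2^{2R^2+1}.
$$

The first DAG is the chain. For the second, list $\xi_0,\xi_{2R},\xi_R$, and then the other variables in increasing order. The edge $x\to y$ has weight $a^{2R}$. By the Markov property, each later variable has two parents, namely the nearest listed variable on either side. If these are at distances $k,l\le R$ along the chain, the weight of the one at distance $k$ is
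$$
\frac{a^k(1-a^{2l})}{1-a^{2k+2l}}\ge a^R(1-a^2).
$$

Apply Lemma 7.5. The edge $x\to y$ lifts to $m^2$ edges of absolute weight $a^{2R}m^{-1/2}$. All other lifted edges, in both DAGs, have absolute weight at least $a^R(1-a^2)2^{-R^2/2}/(2q)$, which is larger when $R$ is large. The numbers of edges satisfy
$$
t_1=R\,2^{R+2}m\ge2qm,\qquad t_2\ge m^2 .
$$

Choose $R$ maximal subject to $a^{2R}m^{-1/2}>b$. Then $R^2\le\log(1/b)/\log2$, and $qm\le(2R+1)a^{4R}b^{-2}\le p$ for small $b$. Maximality gives $m\ge b^{-2}a^{4R+4}2^{-4R-2}$. Consequently
$$
\frac{t_2}{t_1}\ge\frac m{R\,2^{R+2}}\ge b^{-2}e^{-C\sqrt{\log(1/b)}} .
$$
Lemma 7.6 and the two-point argument in the proof of Theorem 3.1 complete the proof. ∎
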